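# A Staircase Law for the Number of Learnable Rate Constants in Large-Volume, Partially Observed Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital twins of bioprocesses have many unknown rate constants, while assays track few species. We determine, up to constant factors, how many constants any method can learn as the system size $\Omega$ grows. We assume uniformly analytic kinetics, at most $\sqrt\Omega$ species, a fixed horizon, and a common initial state. The data are about $\Omega^a$ batches in which $J$ species are read with Gaussian error variance $\Omega^{-\beta}$, $0\le\beta\le1$. Both $J$ and the number of readings per batch are at most a small power of $\Omega$. Put $a_r=(2-\beta)r-2$. If $a\ge0$ and $a_r<a<a_{r+1}$, the largest number of parameters that can all be learned has order $(J\log\Omega)^r$. The impossibility result covers every such network and every estimator, including those using the exact jump-process likelihood. An explicit bimolecular mass-action network attains this order. Beyond the limit, a Gaussian posterior approximation such as RAPTOR-GEN cannot be both uniformly calibrated and concentrated. Once the limit is exceeded by more than a logarithmic factor, the exact posterior under a uniform prior is far from Gaussian.

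**Keywords:** Stochastic reaction networks, Sloppiness, Linear noise approximation, System-size expansion, Minimax lower bounds

## 1. Introduction

A mechanistic model of a bioreactor is useful only after its rate constants have been inferred. Most species in the model are never measured, so these constants must be recovered from noisy time courses of a few components. Intrinsic randomness can help, because fluctuations carry information that the mean trajectory does not.

Xu and Xie (2025) exploit this in RAPTOR-GEN. They approximate the likelihood of a stochastic reaction network (SRN) by a sequentially updated linear noise approximation (LNA), and then approximate the resulting posterior by a Gaussian. Their Theorem 4 bounds the standardized Wasserstein error of the second step by a multiple of $N_\theta^{9/2}\lambda_{\max}^{3/2}$. Here $N_\theta$ is the number of parameters and $\lambda_{\max}$ is the largest eigenvalue of the reported covariance. The proof of their Corollary 2 takes $1/\lambda_{\max}$ to be of order $M\sum_h(|J_{t_h}|+|J_{t_h}|^2)$, for $M$ batches with $|J_{t_h}|$ species observed at time $t_h$.

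That corollary concerns a fixed model. It leaves open how large a network can be learned from a given amount of data, and whether a better likelihood or sampler would increase that size.

*We answer both questions in the large-volume limit, for uniformly analytic kinetics observed over a fixed horizon.* The answer is a staircase. The terms $J$ and $J^2$ belong to its first two steps, and each further step costs another power of the system size in batches. Under the assumptions of Section 3, our contributions are as follows.

- **A universal limit.** With $\Omega^a$ batches and $a<a_{r+1}$, the law of the data is determined, up to a vanishing error, by $O((J\log\Omega)^r)$ continuous functions of the parameters. Any larger set of parameters contains one that cannot be learned.
- **A matching construction.** For $a>a_r$, we give a mass-action network with order $(J\log\Omega)^r$ unknown rate constants. An explicit estimator recovers all of them.
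- **Consequences for Gaussian posteriors.** If $N_\theta$ outgrows every power of $J\log\Omega$, no polynomial number of batches makes $\lambda_{\max}$ uniformly small for a calibrated Gaussian approximation. Under a uniform prior, no polynomial number of batches makes the exact posterior approximately Gaussian.

Section 2 discusses earlier work, and Section 3 gives the model and the main theorem. Section 4 develops an expansion beyond the LNA. Section 5 derives the limit, Section 6 attains it, and Section 7 concludes. The proofs are in the Supplemental Material.

## 2. Literature Review

**Sloppy Models.** Gutenkunst et al. (2007) documented that most parameter combinations in systems biology models are poorly constrained. Transtrum et al. (2010) connected this to interpolation of analytic functions. The closest earlier result is by Quinn et al. (2019). They prove that the widths of the prediction manifold of a deterministic analytic model decay geometrically, and they also treat models with two experimental inputs. Their idea of counting polynomial coefficients underlies our Proposition 1, and it already explains a limit of order $J\log\Omega$ for the mean trajectory. Their bounds concern deterministic predictions. We control the whole law of noisy readings from a nonlinear jump process, and we prove the resulting bound sharp.

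**Information in Intrinsic Noise.** Munsky et al. (2009) showed that fluctuations can identify parameters that means cannot. Komorowski et al. (2011) compute Fisher information under the LNA, and Fearnhead et al. (2014) use a restarted LNA for inference. The preprint *Sloppy Stochastics* (2026) studies the information geometry of simulation models numerically and derives a large-noise limit. We know of no earlier sharp bound, over all networks in a general class, on how many additional parameters intrinsic noise can reveal.

**System-Size Expansions.** The scaling $\Omega^{1-j}$ of cumulants of order $j$ and the associated Hamilton–Jacobi formalism are classical (Kubo et al. 1973, van Kampen 2007). Thomas et al. (2014) give diagrammatic rules for the expansion, and Duerinckx (2021) proves cumulant bounds of all orders for mean-field particle systems. We need a version with relative error, complex arguments, and analytic dependence on the observation times. Its proof iterates on shrinking complex domains, a device from averaging theory (Neishtadt 1984).

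**Lower Bounds and Gaussian Approximation.** Thresholds set by the first distinguishing moment are known in multi-reference alignment (Bandeira et al. 2020). Antipodal lower bounds are standard in nonlinear approximation (DeVore et al. 1989), as are counting arguments in inverse problems (Mandache 2001). Kasprzak et al. (2022), Katsevich (2023), and Katsevich and Katsevich (2026) sharpen the dimension dependence of the Laplace approximation and its corrections. Their results apply to concentrated posteriors. We study when an SRN posterior can concentrate at all.

## 3. Problem Statement

### 3.1. Mechanistic Model of SRN

**(a) Dynamics.** There are $N_s$ species, reaction vectors $\mathbf C_k\in\mathbb Z^{N_s}$, and an integer system size $\Omega$. The concentration vector $s_t\in\Omega^{-1}\mathbb N^{N_s}$ starts at a known $s_0$ and jumps by $\mathbf C_k/\Omega$ at rate $\Omega v_k(s_t;\theta)$. We rescale time to $[0,1]$ and the parameter box to $\Theta=[1,2]^{N_\theta}$. The network and its known constants may change with $\Omega$. Any convention may be used after an explosion.

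**(b) Regularity.** Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

**Assumption 1.** *For a constant $B\ge1$, the following hold.*

*(a) $N_s\le\sqrt\Omega$, and $\|\mathbf C_k\|\le B$ for every $k$.*

*(b) The rates extend continuously to a relatively open set $\mathcal O\subset\mathbb C^{N_s}\times\Theta$. There they are holomorphic in $s$ and real for real $s$.*

*(c) For each $\theta$, the equation $d\bar s_t/dt=\sum_k\mathbf C_kv_k(\bar s_t;\theta)$ with $\bar s_0=s_0$ has a solution on $[0,1]$. Whenever $s\in\mathbb C^{N_s}$ satisfies $\|s-\bar s_t\|<1/B$ for some $t$, we have $(s,\theta)\in\mathcal O$ and $\sum_k|v_k(s;\theta)|\le B$.*

**Example 1 (Mass Action).** Let each rate be a constant times a product of at most two concentrations, with constants depending continuously on $\theta$. Suppose that $\|\bar s_t\|$ is bounded and that the constants sharing any one reactant complex have bounded sum. Then $\sum_k|v_k(s)|\le C(1+\|s\|)^2$. Hence (b) and (c) hold with $B$ independent of the size of the network.

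### 3.2. Data and Learnability

**(a) Partial Observations.** A fixed set of $J$ species can be measured. A *schedule* is a list of pairs $e_l=(t_l,i_l)$, $l=1,\dots,n$, each giving a time and a species. A batch run with a schedule of measurable species returns

$$y_l=s^{i_l}_{t_l}+\sigma\varepsilon_l,\qquad \sigma^2=\Omega^{-\beta},\qquad 0\le\beta\le1,$$

where the $\varepsilon_l$ are independent standard Gaussians. The case $\beta=0$ is fixed assay error. When $\beta=1$, the assay error is on the scale of the intrinsic fluctuations.

**(b) Designs.** We run $M=\lceil\Omega^a\rceil$ independent batches, where $a\ge0$. An *$\eta$-design* takes at most $\Omega^\eta$ readings per batch and may choose each schedule using earlier batches. Write $P_\theta$ for the law of all the data.

**Definition 1 (Learning Capacity).** Let $N^*$ be the largest $N_\theta$ for which some network satisfying Assumption 1, some $\eta$-design, and some estimator achieve

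$$P_\theta\big(\|\hat\theta-\theta\|_\infty\le1/4\big)\ge2/3\quad\text{for all }\theta\in\Theta.$$

### 3.3. Description of the Main Result

For integers $r\ge1$, define $a_r=(2-\beta)r-2$.

**Theorem 1 (Staircase Law).** *Fix $B\ge100$, $\beta\in[0,1]$, $r\ge1$, and $a\ge0$ with $a_r<a<a_{r+1}$. For every sufficiently small $\eta>0$, there are $c,C>0$ such that, for all large $\Omega$ and all $1\le J\le\Omega^{\eta/2}$,*

$$c\,(J\log\Omega)^r\le N^*\le C\,(J\log\Omega)^r.$$

The first steps are as follows.

| Order of $N^*$ | Fixed assay error ($\beta=0$) | Error at the intrinsic scale ($\beta=1$) |
|---|---|---|
| $J\log\Omega$ | $0<a<2$ | – |
| $(J\log\Omega)^2$ | $2<a<4$ | $0<a<1$ |
| $(J\log\Omega)^3$ | $4<a<6$ | $1<a<2$ |

Informally, a cumulant of order $r$ has size $\Omega^{1-r}$ and is estimated with error $\sigma^r/\sqrt M$. It becomes visible at $M=\Omega^{a_r}$. It consists of $J^r$ analytic functions of $r$ ordered times, and each has about $(\log\Omega)^r$ coefficients above any polynomially small threshold.

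## 4. Beyond the Linear Noise Approximation

The LNA describes the mean and covariance of the process. An impossibility result must also control everything the LNA discards. For a schedule, which in this section may involve any species, put $X_l=s^{i_l}_{t_l}-s_0^{i_l}$.

**Theorem 2 (Complex System-Size Expansion).** *Suppose that Assumption 1 holds, and fix an integer $p\ge2$. For large $\Omega$ and every $\theta$, there are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-c\Omega}$ and real symmetric kernels $g_j(\,\cdot\,;\theta)$, $j\ge1$, with the following properties. For every schedule, the polynomials*

$$F^{[j]}(z)=\frac1{j!}\sum_{l_1,\dots,l_j}g_j(e_{l_1},\dots,e_{l_j};\theta)\,z_{l_1}\cdots z_{l_j}$$

*satisfy $|F^{[j]}(z)|\le C\|z\|^j$ on $\mathbb C^n$. With $F=\sum_{j\ge1}F^{[j]}$,*

$$\mathbb E\big[e^{\Omega z\cdot X}\mid\mathcal E\big]=e^{\Omega F(z)}\big(1+O(\Omega^{-(p-1)/4})\big)\qquad\text{for }\|z\|\le\Omega^{-0.49}.\tag{1}$$

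*Also, $g_1((t,i);\theta)=\bar s^i_t-s_0^i+O(1/\Omega)$. All constants depend only on $B$ and $p$.*

**Corollary 1.** *Suppose in addition that, for each $q$, the moments $\mathbb E(s_t^i)^q$ are bounded uniformly in $t,i,\theta,\Omega$. Then joint cumulants of the concentrations of any fixed order $j\ge2$ are $O(\Omega^{1-j})$. Moreover, $\|s_t^i-\bar s_t^i\|_{L^q}=O(\Omega^{-1/2})$ for fixed $q$.*

The kernels are analytic in the gaps between ordered observation times, so a short list of numbers describes them.

**Proposition 1.** *Suppose that Assumption 1 holds, and fix $p$ and $r$. For large $\Omega$ and each integer $K\ge1$, there is a continuous map $\Phi:\Theta\to[-C,C]^D$, with $D\le C(JK)^r$, such that*

$$|g_j(e_1,\dots,e_j;\theta)-g_j(e_1,\dots,e_j;\theta')|\le C\big(\|\Phi(\theta)-\Phi(\theta')\|_\infty+2^{-K}\big)$$

*for all $j\le r$, all times, and all measurable species.*

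## 5. Limits of Bayesian Learning

### 5.1. Compression of the Exact Likelihood

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $r\ge1$, $0\le a<a_{r+1}$, and*

$$0<\eta\le\min\Big\{\frac1{500},\ \frac{a_{r+1}-a}{10r+13}\Big\}.$$

*For large $\Omega$, there is a continuous map $\Phi:\Theta\to[-C,C]^D$, with $D\le C(J\log\Omega)^r$, such that for every $\eta$-design,*

$$\|\Phi(\theta)-\Phi(\theta')\|_\infty\le\Omega^{-r-1}\quad\Longrightarrow\quad d_{\rm TV}(P_\theta,P_{\theta'})\le\Omega^{-\eta}.$$

The map $\Phi$ does not depend on the design. Its dimension bound does not involve the number of reactions, hidden species, or parameters.

### 5.2. Consequences for Gaussian Posterior Approximations

Call a data-dependent Gaussian $\mathcal N(\bar\theta,\Psi)$ *calibrated* if each interval $\bar\theta_k\pm1.96\sqrt{\Psi_{kk}}$ covers $\theta_k$ with probability at least $0.95$, for every $\theta\in\Theta$.

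**Corollary 2 (An Unlearnable Parameter).** *In the setting of Theorem 3, let $N_\theta>D$. There are $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|_\infty=1$ such that $d_{\rm TV}(P_\theta,P_{\theta'})\le\Omega^{-\eta}$ for every $\eta$-design. Consequently, no estimator meets Definition 1, and every calibrated Gaussian satisfies*

$$P_\theta\big(\lambda_{\max}(\Psi)\ge1/16\big)\ge0.9-\Omega^{-\eta}.$$

This gives the upper bound in Theorem 1. It also applies to any $D+1$ parameters when all the others are known. With one more logarithm, the failure extends from a worst-case pair to typical data.

**Corollary 3 (Failure of the Bernstein–von Mises Approximation).** *In the setting of Theorem 3, give $\theta$ the uniform prior, and let $\pi_k$ be the $k$-th marginal of the exact posterior. Then*

$$\frac1{N_\theta}\sum_k\mathbb E\,d_{\rm TV}\big(\pi_k,\mathrm{Unif}[1,2]\big)\le C\sqrt{\frac{(J\log\Omega)^r\log\Omega}{N_\theta}}+2\Omega^{-\eta}.$$

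*Suppose that the right side tends to zero. Then, with prior predictive probability tending to one, every invertible affine image of the exact posterior is at 1-Wasserstein distance at least $c_0$ from $\mathcal N(0,I)$. Here $c_0>0$ is an absolute constant.*

**Remark 1.** These results are compatible with fixed-model asymptotics for the surrogate posterior of Xu and Xie (2025). They limit how uniform such guarantees can be. For example, take any networks satisfying Assumption 1 with $J$ fixed and $N_\theta=\lceil\Omega^{1/10}\rceil$. Corollary 2 then applies for every $a$, with $\eta$ small. So no calibrated Gaussian can satisfy $\lambda_{\max}\le(N_\theta\Omega)^C/M$ with high probability for all $\theta$ and $M$, whatever likelihood or sampler produces it.

## 6. A Network and an Algorithm That Attain the Limit

Fix $r\ge1$ and $a\ge0$ with $a>a_r$. Set

$$\nu=\min\Big\{\frac12,\frac{a-a_r}{4r+2}\Big\},\qquad\kappa=\Omega^{-\nu},\qquad\chi=\kappa^r,\qquad K=\Big\lfloor\frac{\nu\log\Omega}{4r\log(400r)}\Big\rfloor.$$

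### 6.1. The Network

The measured species are reporters $P_1,\dots,P_J$. The hidden species are catalysts $A_0,\dots,A_{K-1}$ and intermediates $Y_{\alpha,1},\dots,Y_{\alpha,r-1}$. There is one chain of intermediates for each

$$\alpha=(\mathbf i,\mathbf b)\in\{1,\dots,J\}^r\times\{0,\dots,K-1\}^r.$$

Each chain has one unknown $\theta_\alpha\in[1,2]$, so $N_\theta=(JK)^r$. Put $Y_{\alpha,r}=\emptyset$, $b'=\lfloor(b-1)/2\rfloor$, and $b''=\lfloor b/2\rfloor$. The reactions follow mass action as in Example 1:

| | Reaction | Rate constant |
|---|---|---|
| (R1) | $A_{b'}+A_{b''}\to A_{b'}+A_{b''}+A_b$, for $1\le b<K$ | $1/2$ |
| (R2) | $A_{b_1}\to A_{b_1}+Y_{\alpha,1}+P_{i_1}$ | $\chi\theta_\alpha/N_\theta$ |
| (R3) | $A_{b_h}+Y_{\alpha,h-1}\to A_{b_h}+Y_{\alpha,h}+P_{i_h}$, for $2\le h\le r$ | $\kappa$ |

Initially $A_0$ has concentration one and all other species are absent.

The catalysts act as clocks, since the concentration of $A_b$ is close to $\gamma_bt^b$, where

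$$\gamma_0=1,\qquad\gamma_b=\frac{\gamma_{b'}\gamma_{b''}}{2b}.$$

A particle moving along chain $\alpha$ releases $r$ reporters in turn. To leading order, it adds a multiple of $\theta_\alpha t_1^{b_1}\cdots t_r^{b_r}$ to the joint cumulant of their production rates. Different chains therefore have linearly independent signatures.

### 6.2. The Estimator

For $1\le h\le r$ and $1\le w\le K$, define windows and $K\times K$ matrices by

$$I_{h,w}=\Big(\frac{h-1}r+\frac{w-1}{2rK},\ \frac{h-1}r+\frac w{2rK}\Big],\qquad G_h(w,b)=\int_{I_{h,w}}\gamma_bt^b\,dt.$$

**Algorithm 1 (Cumulant Inversion).**

1. In each batch, read every reporter at the $2rK+1$ multiples of $1/(2rK)$ in $[0,1]$.
2. For each $\mathbf i$ and each $\mathbf w\in\{1,\dots,K\}^r$, take the measured increment of $P_{i_h}$ over $I_{h,w_h}$, for $h=1,\dots,r$. Let $\hat\psi(\mathbf i,\mathbf w)$ be their joint cumulant under the empirical distribution of the $M$ batches.
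3. Return $\hat\theta_{(\mathbf i,\cdot)}=N_\theta\,\Omega^{r-1}\kappa^{1-2r}(G_1\otimes\cdots\otimes G_r)^{-1}\hat\psi(\mathbf i,\cdot)$.

**Theorem 4.** *For large $\Omega$ and $J\le\Omega^{\nu/(5r)}$, this network satisfies Assumption 1 with $B=100$. For every $\theta\in\Theta$, Algorithm 1 achieves*

$$P_\theta\big(\|\hat\theta-\theta\|_\infty\le C\Omega^{-\nu/2}\big)\ge1-\Omega^{-\nu}.$$

If $\eta\le2\nu/(5r)$ and $J\le\Omega^{\eta/2}$, the theorem applies and Step 1 is an $\eta$-design for large $\Omega$. This gives the lower bound in Theorem 1.

## 7. Concluding Remarks

Under Assumption 1, polynomially many batches reveal a number of rate constants that is at most polynomial in $J\log\Omega$. Theorem 1 identifies the degree. The limit comes from the data, so better likelihood approximations or samplers cannot remove it.

Three questions remain open. First, we do not resolve the transitions at $a=a_r$. Second, our results are asymptotic with large constants, and they do not address small systems such as the $\Omega=1$ experiments of Xu and Xie (2025). Third, all batches here share an initial state and a fixed horizon. Designed feeds, varied initial states, and longer runs may increase the capacity, and it would be useful to know by how much.

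---

# Supplemental Material

## EC.1. Notation

Constants $c,C>0$ may change from line to line. They depend only on fixed quantities: $B,p,r,a,\beta,\eta$, the orders of moments, and any assumed moment bounds. They never depend on $\Omega$, $J$, $\theta$, the schedule, or the size of the network. We always take $\Omega$ sufficiently large.

The product $z\cdot x$ is bilinear, and $|\cdot|_2$ is the Euclidean norm. For densities $f,f'$, put $d_H^2=\int(\sqrt f-\sqrt{f'})^2$. Then $d_{\rm TV}\le d_H$ and $d_H^2\le2d_{\rm TV}$.

## EC.2. Proofs for Section 4

### EC.2.1. Proof of Theorem 2

**Step 1: Definition of the kernels.** Suppress $\theta$, and let $f=\sum_k\mathbf C_kv_k$. By Cauchy's estimate, $f$ has Lipschitz constant $L=2B^3$ on the complex ball of radius $1/(2B)$ around $\bar s_t$. Put $\rho=e^{-LB}/(2B)$. For $0<x\le\rho$, define

$$U(x)=\{(t,s):\|s-\bar s_t\|<xe^{Lt}\},\qquad|F|_x=\sup_{U(x)}|F|.$$

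By Grönwall's inequality, the forward flow $\varphi_{t,u}$ of $f$ preserves $U(x)$. It is holomorphic in $s$. Define

$$D_kF(t,s)=\Omega\big(F(t,s+\mathbf C_k/\Omega)-F(t,s)\big),\qquad Q[F]=\sum_kv_k\big(e^{D_kF}-1-\mathbf C_k\cdot\nabla F\big),$$

and

$$\begin{aligned}F_0(t,s;z)&=\sum_{l:\,t_l>t}z_l\big(\varphi_{t,t_l}(s)-s_0\big)^{i_l},\\F_{q+1}(t,s;z)&=F_0(t,s;z)+\int_t^1Q[F_q]\big(u,\varphi_{t,u}(s);z\big)\,du.\end{aligned}\tag{EC.1}$$

These functions are holomorphic in $(s,z)$, real for real arguments, and zero at $z=0$. Also, $|F_0|_\rho\le C\|z\|$.

Let $4B/\Omega\le d<x\le\rho$. Cauchy's estimate along the direction $\mathbf C_k$ gives, on $U(x-d)$,

$$|D_kF|+|\mathbf C_k\cdot\nabla F|\le\frac{C|F|_x}d,\qquad|D_kF-\mathbf C_k\cdot\nabla F|\le\frac{C|F|_x}{\Omega d^2}.\tag{EC.2}$$

Applying this $p$ times with $d=\rho/(2p)$ shows that

$$|F_p|_{\rho/2}\le C\qquad\text{for }\|z\|\le1.\tag{EC.3}$$

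Set $F(z)=F_p(0,s_0;z)$. By Cauchy's estimate on complex lines through the origin, its homogeneous parts satisfy $|F^{[j]}(z)|\le C\|z\|^j$.

Define $g_j(e_1,\dots,e_j)=\partial_{z_1}\cdots\partial_{z_j}F(0)$, computed for the schedule $(e_1,\dots,e_j)$ with repetitions allowed. The recursion depends on the schedule and on $z$ only through the measure that places mass $z_l$ at $e_l$. Hence the same kernels give the Taylor coefficients for every schedule. By (EC.3), $g_j$ is bounded for each fixed $j$.

**Step 2: Contraction for small $z$.** Split each bracket in $Q$ as

$$(e^{D_kF}-1-D_kF)+(D_kF-\mathbf C_k\cdot\nabla F).$$

If $|F|_x,|F'|_x\le A\le d$, then (EC.2) yields

$$|Q[F]-Q[F']|_{x-d}\le Cd^{-2}(A+1/\Omega)\,|F-F'|_x.\tag{EC.4}$$

Let $\|z\|\le\delta=\Omega^{-0.49}$. Taking $F'=0$ and $d=\rho/2$ gives

$$|F_1-F_0|_{\rho/2}\le C\|z\|(\|z\|+1/\Omega)\le C\delta^2.$$

Put $m=\lceil\Omega^{1/20}\rceil$, and apply (EC.4) another $m$ times with $d=\rho/(4m)$. While the iterates are bounded by $C\delta$, each application contracts by the factor $Cm^2\delta\le\Omega^{-1/4}$. The increments then sum to $O(\delta^2)$, so the bound $C\delta$ persists by induction. On $U(\rho/4)$ we obtain

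$$|F_m-F_0|\le C\delta^2,\qquad\Omega|F_m-F_p|\le\Omega^{-(p-1)/4},\qquad|Q[F_m]-Q[F_{m-1}]|\le\Omega^{-m/4}.\tag{EC.5}$$

The same summation gives $|F_p-F_0|\le C\|z\|(\|z\|+1/\Omega)$. Letting $z\to0$ proves the formula for $g_1$.

**Step 3: Localization.** Let $\tau$ be the first time that $(t,s_t)$ leaves $U(\rho/8)$, with $\tau=\infty$ if it never does. Put $\mathcal E=\{\tau>1\}$. Jumps have norm at most $B/\Omega$, so the stopped process stays in $U(\rho/4)$.

Let $\mathcal M_t=s_t-s_0-\int_0^tf(s_u)\,du$, stopped at $\tau$. By Grönwall's inequality, $\mathcal E^c$ implies $\sup_t\|\mathcal M_t\|\ge\rho/8$. For a sign vector $\mathbf u$ and $0<\lambda\le1/B$, the process

$$\exp\big(\Omega\lambda\,\mathbf u\cdot\mathcal M_t-\Omega\lambda^2B^3t\big)$$

is a supermartingale, because $e^x-1-x\le x^2$ for $|x|\le1$. Take $\lambda=\rho/(16B^3)$. The maximal inequality and a union bound over the $2^{N_s}\le2^{\sqrt\Omega}$ sign vectors give $\mathbb P(\mathcal E^c)\le e^{-c\Omega}$.

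**Step 4: An approximate martingale.** Define

$$Z_t(z)=\exp\Big(\Omega\sum_{l:\,t_l\le t}z_lX_l+\Omega F_m(t,s_t;z)\Big).$$

At an observation time, the jumps of the two terms in the exponent cancel. Between observation times, $\partial_tF_m+f\cdot\nabla F_m=-Q[F_{m-1}]$. Dynkin's formula therefore gives

$$\mathbb EZ_{t\wedge\tau}-Z_0=\Omega\,\mathbb E\int_0^{t\wedge\tau}Z_u\,\big(Q[F_m]-Q[F_{m-1}]\big)(u,s_u)\,du.\tag{EC.6}$$

For real $z$, (EC.5) and Grönwall's inequality imply $\mathbb EZ_{t\wedge\tau}(z)\le2Z_0(z)$.

At real states, $F_0$ is linear in $z$ with real coefficients. By (EC.5), $|Z_t(z)|$ and $Z_t(\operatorname{Re}z)$ thus agree within a factor $\exp(C\Omega\delta^2)=\exp(C\Omega^{0.02})$ for $t\le\tau$. Hence, for complex $z$,

$$\mathbb E|Z_{t\wedge\tau}(z)|\le e^{C\Omega^{0.02}}|Z_0(z)|.$$

Substituting this into (EC.6) gives

$$\big|\mathbb EZ_{1\wedge\tau}/Z_0-1\big|\le\Omega^{1-m/4}e^{C\Omega^{0.02}}\le e^{-m}.$$

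On $\mathcal E^c$ we have $|Z_\tau/Z_0|\le e^{C\Omega^{0.51}}$, so this event contributes at most $e^{-c\Omega}$. On $\mathcal E$ we have $Z_1=e^{\Omega z\cdot X}$. Finally, $Z_0=e^{\Omega F_m(0,s_0;z)}$. Dividing by $\mathbb P(\mathcal E)$ and using the middle bound of (EC.5) proves (1). ∎

### EC.2.2. Proof of Corollary 1

Use a schedule of length $j\ge1$ and take $p=2j+1$. Take logarithms in (1), and apply Cauchy's formula on the polydisc of radius $\Omega^{-0.49}/j$. This gives

$$\Omega^j\operatorname{cum}(X_1,\dots,X_j\mid\mathcal E)=\Omega g_j(e_1,\dots,e_j)+O(1).$$

By the moment assumption and the Cauchy–Schwarz inequality, removing the conditioning changes each mixed moment by $O(e^{-c\Omega})$. The cumulant bound follows, as does $\mathbb Es_t^i=\bar s_t^i+O(1/\Omega)$.

A central moment of even order $q$ is a sum of products of cumulants over partitions with at most $q/2$ blocks. It is therefore $O(\Omega^{-q/2})$. ∎

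### EC.2.3. Proof of Proposition 1

Fix $j\le r$ and measurable species $i_1,\dots,i_j$. By symmetry, assume $t_1\le\dots\le t_j$. Write $t_h=w_1+\dots+w_h$, where $w$ lies in the simplex $\Sigma=\{w\ge0:\sum_hw_h\le1\}$.

We turn the gaps $w_h$ into state variables. Consider a system on the horizon $[0,j]$ with state $(s,w)$, reaction vectors $(\mathbf C_k,0)$, and rates $w_hv_k(s;\theta)$ during $[h-1,h)$. Give it the schedule $(h,i_h)$, $h=1,\dots,j$.

For $w^0\in\Sigma$, its deterministic trajectory from $(s_0,w^0)$ is a time change of $\bar s$. Within distance $1/B$ of this trajectory, the rates are holomorphic and their moduli sum to at most $2B$. Step 1 of the proof of Theorem 2 uses only such bounds, and it applies unchanged to rates that are piecewise constant in time. Apply it with $\max\{2B,j\}$ in place of $B$. The resulting function $\tilde F_p(0,(s_0,w);z)$ is holomorphic and bounded by $C$ for

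$$\|z\|\le1,\qquad\max_h|w_h-w_h^0|\le\rho',$$

where $\rho'>0$ is a constant.

For real $w\in\Sigma$ in this polydisc, substitute $t=t_{h-1}+w_h(u-h+1)$ on the $h$-th interval, with $t_0=0$. This turns the auxiliary recursion into (EC.1). Intervals with $w_h=0$ contribute nothing to the flow or the integrals, and readings at time zero contribute nothing at $s_0$. Hence $\tilde F_p(0,(s_0,w);z)=F_p(0,s_0;z)$. Differentiating in $z$ shows that $g_j$, as a function of $w$, has a bounded holomorphic extension to the polydisc.

Expand this extension in powers of $(w-w^0)/\rho'$. The coefficients are real and bounded by $C$. They are continuous in $\theta$, because flows depend continuously on $\theta$ and each step of the recursion preserves continuity, by Cauchy's formula and dominated convergence. On the polydisc of radius $\rho'/2$, the terms with some exponent at least $K$ sum to $O(2^{-K})$.

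Cover $\Sigma$ by a bounded number of these smaller polydiscs. Let $\Phi$ list the coefficients with all exponents below $K$, over all centers, all $j\le r$, and all choices of species. It has at most $C\sum_{j\le r}J^jK^j\le C(JK)^r$ entries. The moduli of the monomials sum to at most $2^j$ on each smaller polydisc, which gives the stated inequality. ∎

## EC.3. Proofs for Section 5

### EC.3.1. A Smoothing Lemma

The following lemma converts closeness of Laplace transforms into closeness of noisy observations. Its proof is the classical saddle-point inversion.

**Lemma EC.1.** *Let $W,W'$ be bounded random vectors in $\mathbb R^n$, with transforms $\mathcal L(\zeta)=\mathbb Ee^{\zeta\cdot W}$ and $\mathcal L'(\zeta)=\mathbb Ee^{\zeta\cdot W'}$. Let $R\ge n$ exceed a sufficiently large absolute constant. Let $\mu\in\mathbb R^n$, and let $\Gamma$ be real and symmetric with operator norm at most $R$. Suppose that, for all complex $\zeta$ with $|\zeta|_2\le3R^2$,*

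$$\big|\mathcal L(\zeta)e^{-\mu\cdot\zeta-\zeta\cdot\Gamma\zeta/2}-1\big|\le0.1,\qquad\big|\mathcal L'(\zeta)/\mathcal L(\zeta)-1\big|\le\Delta\le1.$$

*If $\varepsilon$ is an independent standard Gaussian vector, then $d_H^2(W+\varepsilon,W'+\varepsilon)\le C(\Delta^2+e^{-R})$.*

*Proof.* Translate both vectors so that $\mu=0$. For a real unit vector $\zeta$,

$$1\le\mathcal L(\zeta)\mathcal L(-\zeta)\le1.21\,e^{\zeta\cdot\Gamma\zeta}.$$

Thus $S=I+\Gamma$ has eigenvalues in $[1/2,2R]$. For any real $u$, the density of $W+\varepsilon$ is

$$f(y)=(2\pi)^{-n}\int_{\mathbb R^n}\mathcal L(\zeta)\,e^{\zeta\cdot\zeta/2-\zeta\cdot y}\,d\xi,\qquad\zeta=u+\mathrm i\xi.$$

The same formula with $\mathcal L'$ gives the density $f'$ of $W'+\varepsilon$.

Let $|y|_2\le R^2$ and choose $u=S^{-1}y$, so that $|u|_2\le2R^2$. Let $\phi_S$ be the density of $\mathcal N(0,S)$. Completing the square gives

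$$\frac{f(y)}{\phi_S(y)}=\int\mathcal L(\zeta)\,e^{-\zeta\cdot\Gamma\zeta/2}\,\phi_{S^{-1}}(\xi)\,d\xi.$$

Since $|\mathcal L(\zeta)|\le\mathcal L(u)$, and likewise for $\mathcal L'$, the region $|\xi|_2>R$ contributes to either ratio at most

$$2.2\sqrt{\det S}\;\mathbb P(|\varepsilon|_2>R)\le2.2\,(4R)^{R/2}e^{-R^2/4}\le e^{-R}.$$

The region $|\xi|_2\le R$ has $\phi_{S^{-1}}$-mass at least $1-2n/R^2\ge0.9$, and both hypotheses apply there. Consequently,

$$f(y)\ge\tfrac12\phi_S(y),\qquad|f(y)-f'(y)|\le(1.1\Delta+2e^{-R})\,\phi_S(y).$$

Under either density, $\mathbb Ee^{\pm y_l}\le2.2e^R$. If $|y|_2>R^2$, then some $|y_l|>R^{3/2}$. This region therefore has probability at most $4.4Re^{R-R^{3/2}}\le e^{-R}$. To finish, bound $(\sqrt f-\sqrt{f'})^2$ by $(f-f')^2/f$ when $|y|_2\le R^2$, and by $f+f'$ otherwise. ∎

### EC.3.2. Proof of Theorem 3

Take $p=4r+1$ and $K=\lceil(r+1)\log_2\Omega\rceil$, and let $\Phi$ be the map of Proposition 1. If $\|\Phi(\theta)-\Phi(\theta')\|_\infty\le\Omega^{-r-1}$, the kernels of order at most $r$ differ by $O(\Omega^{-r-1})$. For every schedule of measurable species and $\|z\|\le1/2$, it follows that

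$$\Omega\,|F(z;\theta)-F(z;\theta')|\le C\Omega^{-r}+C\Omega\|z\|^{r+1}.\tag{EC.7}$$

Fix such a schedule with $n\le\Omega^\eta$. Let $W$ and $W'$ be $X/\sigma$ under $\theta$ and $\theta'$, each conditioned on its own event $\mathcal E$. Both are bounded. Put $R=\Omega^{2\eta}$ and $z=\zeta/(\Omega\sigma)$. If $|\zeta|_2\le3R^2$, then

$$\|z\|\le\Omega^{5\eta}/(\Omega\sigma)\le\Omega^{-0.49},$$

so (1) applies.

Define $\mu$ and $\Gamma$ by $\mu\cdot\zeta=\Omega F^{[1]}(z;\theta)$ and $\zeta\cdot\Gamma\zeta/2=\Omega F^{[2]}(z;\theta)$. The entries of $\Gamma$ are $g_2/(\Omega\sigma^2)=O(1)$, so its operator norm is at most $Cn\le R$. The remaining terms of $\Omega F$ are $O(\Omega\|z\|^3)=o(1)$. This verifies the first hypothesis of Lemma EC.1.

Next, $(\Omega\sigma)^{r+1}=\Omega^{1+a_{r+1}/2}$ and $a_{r+1}/2\le r$. Thus (1) and (EC.7) verify the second hypothesis with

$$\Delta=C\,\Omega^{5\eta(r+1)-a_{r+1}/2}.$$

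Removing the conditioning costs $O(e^{-c\Omega})$ in Hellinger distance. By the choice of $\eta$, the laws of one batch satisfy $d_H^2\le C\Omega^{-a-3\eta}$, uniformly over schedules.

The Hellinger affinity equals $1-d_H^2/2$. Integrate out the batches from last to first, conditionally on the earlier ones. The affinity of $P_\theta$ and $P_{\theta'}$ is then at least

$$(1-C\Omega^{-a-3\eta})^M\ge1-C\Omega^{-3\eta},$$

including for adaptive designs. Hence $d_{\rm TV}(P_\theta,P_{\theta'})\le\Omega^{-\eta}$. ∎

### EC.3.3. Proof of Corollary 2

The Borsuk–Ulam theorem states that a continuous map $S^{N-1}\to\mathbb R^D$ with $D<N$ takes equal values at some antipodal pair. Apply it to $\Phi$ on the boundary of the cube $\Theta$. The resulting points $\theta,\theta'$ lie on opposite faces, so $|\theta_k-\theta'_k|=1$ for some $k$. Theorem 3 gives the total variation bound.

The success events in Definition 1 are disjoint for $\theta$ and $\theta'$. Meeting the definition would therefore require $d_{\rm TV}\ge1/3$.

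A calibrated interval for coordinate $k$ contains both $\theta_k$ and $\theta'_k$ with $P_\theta$-probability at least $0.9-\Omega^{-\eta}$. On that event $3.92\sqrt{\Psi_{kk}}\ge1$, so $\lambda_{\max}(\Psi)\ge1/16$. ∎

### EC.3.4. Proof of Corollary 3

Partition $[-C,C]^D$ into at most $\exp(CD\log\Omega)$ cubes of side $\Omega^{-r-1}$. Choose one representative in each nonempty preimage under $\Phi$. Let $\mathcal D$ be the data generated from $\theta$, and let $\mathcal D'$ be data generated from its representative. By Theorem 3, the laws of $(\theta,\mathcal D)$ and $(\theta,\mathcal D')$ are within $\Omega^{-\eta}$ in total variation.

The prior coordinates are independent, and $\mathcal D'$ depends on $\theta$ only through its cell. The mutual informations therefore satisfy

$$\sum_kI(\theta_k;\mathcal D')\le I(\theta;\mathcal D')\le CD\log\Omega.$$

The quantity $\mathbb E\,d_{\rm TV}(\pi_k,\mathrm{Unif}[1,2])$ equals the total variation distance between the law of $(\theta_k,\mathcal D)$ and the product of its marginals. By Pinsker's inequality, it is at most $\sqrt{I(\theta_k;\mathcal D')/2}+2\Omega^{-\eta}$. Averaging over $k$ proves the first claim.

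If the average tends to zero, then with probability tending to one some $\pi_k$ is within $o(1)$ of uniform. For any invertible affine image of $\theta$, some unit-vector projection is a nonconstant affine function of $\theta_k$. The posterior law of this projection is within $o(1)$ of a uniform law on an interval.

A standard Gaussian is not a weak limit of uniform laws on intervals. Its Kolmogorov distance from all of them is therefore at least an absolute constant $c_1>0$. On the line, the 1-Wasserstein distance is the $L^1$ distance between distribution functions. Since the Gaussian density is below $1/2$, this distance is at least the square of the Kolmogorov distance. Projection does not increase Wasserstein distance, so $c_0=c_1^2/4$ suffices. ∎

## EC.4. Proof of Theorem 4

In Steps 1–3, we let $\chi$ range over $[0,1]$. All bounds are uniform in $\chi$.

**Step 1: Regularity.** Since $b'+b''=b-1$, the deterministic concentration of $A_b$ is $\gamma_bt^b$. Using $(b'+1)(b''+1)\ge b(b+1)/4$, induction gives

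$$(b+1)8^{-b}\le\gamma_b\le2^{-b}.\tag{EC.8}$$

The catalysts thus have total concentration at most $2$, and each has concentration at most $1$. The total flux through (R2) is at most $2$. So the intermediates total at most $2$ and the reporters at most $4$. Hence $\|s\|\le9$ within distance one of $\bar s_t$.

Each unordered pair of species is the reactant complex of at most one reaction. In this neighborhood, $\sum_k|v_k|\le9^2+2\cdot9<100$. Also, $\|\mathbf C_k\|\le3$ and $N_\theta\le\Omega^{\nu/4}$, so $N_s=K+J+(r-1)N_\theta\le\sqrt\Omega$. Assumption 1 holds.

**Step 2: Moments.** Write $s_t^b$ for the concentration of $A_b$, which is nondecreasing in $t$. Given the paths of the earlier catalysts, $\Omega s_1^b$ is Poisson with mean at most $\Omega s_1^{b'}s_1^{b''}/2$.

A Poisson variable $N$ with mean $\mu$ satisfies $\|N\|_{L^q}\le\mu+q$ for integers $q\ge1$. This follows by induction from $\mathbb EN^q=\mu\,\mathbb E(N+1)^{q-1}$. Therefore

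$$\|s_1^b\|_{L^q}\le\tfrac12\|s_1^{b'}\|_{L^{2q}}\|s_1^{b''}\|_{L^{2q}}+q/\Omega.$$

Since $b',b''\le b/2$, induction on $b$ gives $\|s_1^b\|_{L^q}\le1$ whenever $qb\le\Omega/2$.

Given the catalysts, the number of firings of (R2) is Poisson with mean at most $2\Omega K^{-1}\sum_bs_1^b$. Each firing leads to at most $r$ reporters and at most one intermediate at a time. All concentrations therefore have bounded moments of each fixed order, and Corollary 1 applies.

**Step 3: Isolating the single-particle contribution.** Fix $(\mathbf i,\mathbf w)$. Let $V_h$ be the true concentration increment of $P_{i_h}$ over $I_{h,w_h}$, and put $\psi=\operatorname{cum}(V_1,\dots,V_r)$.

The catalysts evolve autonomously, with a law that does not depend on $\chi$. Condition on their paths, and call each firing of (R2) a particle. Particles of type $\alpha$ arrive as a Poisson process of intensity $\Omega\chi\theta_\alpha s_t^{b_1}/N_\theta$ and then evolve independently.

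Let $n_h$ count the molecules of $P_{i_h}$ that a particle releases during $I_{h,w_h}$. Then $\Omega V_h$ is the sum of $n_h$ over all particles. By Campbell's formula, the conditional joint cumulant of $(\Omega V_h)_{h\in S}$ is the integral of $\prod_{h\in S}n_h$ against the intensity of particle histories. It thus equals $\Omega\chi\Lambda_S$, where $\Lambda_S$ is a functional of the catalyst paths that does not involve $\chi$.

The law of total cumulance (Brillinger 1969) writes a joint cumulant as the sum, over partitions, of the joint cumulants of the conditional cumulants of the blocks. Here it reads

$$\Omega^r\psi=\sum_{\mathcal P}(\Omega\chi)^{|\mathcal P|}\operatorname{cum}(\Lambda_S:S\in\mathcal P),$$

where $\mathcal P$ ranges over partitions of $[r]=\{1,\dots,r\}$.

So $\Omega^{r-1}\psi$ is a polynomial in $\chi$ of degree at most $r$. It has no constant term, and its linear coefficient is $\mathbb E\Lambda_{[r]}$. By Corollary 1, it is bounded by $C$ for all $\chi\in[0,1]$. Its coefficients are therefore bounded, and

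$$\Omega^{r-1}\psi=\chi\,\mathbb E\Lambda_{[r]}+O(\chi^2).\tag{EC.9}$$

**Step 4: Evaluating that contribution.** A particle makes at most $r$ releases, and the windows are disjoint and ordered. Thus $\prod_hn_h$ equals one if, for every $h$, the $h$-th release is of species $P_{i_h}$ and falls in $I_{h,w_h}$. Otherwise it is zero. Hence

$$\Lambda_{[r]}=\frac{\kappa^{r-1}}{N_\theta}\sum_{\mathbf b}\theta_{(\mathbf i,\mathbf b)}\int_{\prod_hI_{h,w_h}}\prod_{h=1}^rs^{b_h}_{t_h}\,\exp\Big(-\kappa\sum_{h=2}^r\int_{t_{h-1}}^{t_h}s_u^{b_h}\,du\Big)\,d\mathbf t.$$

By Step 2, replacing the exponential by one changes the expected integrand by $O(\kappa)$. By Corollary 1, replacing each $s_t^b$ by $\gamma_bt^b$ changes it by $O(\Omega^{-1/2})=O(\kappa)$. Setting $\chi=\kappa^r$ in (EC.9) now gives

$$N_\theta\,\Omega^{r-1}\kappa^{1-2r}\,\psi=\sum_{\mathbf b}\theta_{(\mathbf i,\mathbf b)}\prod_{h=1}^rG_h(w_h,b_h)+O(N_\theta\kappa).\tag{EC.10}$$

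**Step 5: Inverting the matrices.** For $x\in\mathbb R^K$, consider the polynomial

$$H(t)=\sum_{b=0}^{K-1}\frac{x_b\gamma_b}{b+1}\,t^{b+1}.$$

Let $u_0<\dots<u_K$ be the endpoints of $I_{h,1},\dots,I_{h,K}$. The increments of $H$ between consecutive nodes are the entries of $G_hx$. So $|H(u_w)-H(u_0)|\le K\|G_hx\|_\infty$ for all $w$.

The nodes lie in $[0,1]$ and have spacing $1/(2rK)$. The absolute values of all coefficients of their Lagrange basis polynomials sum to at most

$$\sum_{w=0}^K\frac{2^K(2rK)^K}{w!\,(K-w)!}=\frac{(8rK)^K}{K!}\le(8er)^K.$$

Interpolating $H-H(u_0)$ and using (EC.8), we obtain

$$\|x\|_\infty\le K(64er)^K\|G_hx\|_\infty\le(400r)^K\|G_hx\|_\infty.$$

Each $G_h$ is therefore invertible, and

$$\|(G_1\otimes\cdots\otimes G_r)^{-1}\|_{\infty\to\infty}\le(400r)^{rK}\le\Omega^{\nu/4}.\tag{EC.11}$$

**Step 6: Sampling error.** Windows with different $h$ share no endpoint. The measurement errors in the $r$ increments are thus independent and centered, so the measured increments also have joint cumulant $\psi$.

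The difference $\hat\psi-\psi$ is unchanged when each increment is centered at its true mean. After centering and dividing by $\sigma\ge\Omega^{-1/2}$, the increments have bounded moments of each fixed order, by Corollary 1. By Chebyshev's inequality, with probability at least $1-C\kappa^2$, the empirical means of all $2^r-1$ subproducts are within $1/(\kappa\sqrt M)$ of their expectations.

The cumulant is a fixed polynomial in these means. It is linear when $r=1$. When $r\ge2$, we have $a_r\ge0$ and hence $1/(\kappa\sqrt M)\le1$. In both cases,

$$|\hat\psi-\psi|\le\frac{C\sigma^r}{\kappa\sqrt M}.$$

By the definition of $\nu$,

$$\Omega^{r-1}\sigma^r/\sqrt M\le\Omega^{(a_r-a)/2}\le\kappa^{2r+1}.$$

So replacing $\psi$ by $\hat\psi$ in (EC.10) adds only $O(N_\theta\kappa)$.

A union bound over the $N_\theta$ pairs $(\mathbf i,\mathbf w)$ gives a failure probability of at most $CN_\theta\kappa^2\le\Omega^{-\nu}$. Outside the failure event, (EC.11) yields

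$$\|\hat\theta-\theta\|_\infty\le C\,\Omega^{\nu/4}N_\theta\,\kappa\le C\,\Omega^{-\nu/2}.\qquad∎$$
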